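# On the Least Gain for Rapid and Fixed-Time Stabilization of the Heat Equation by Localized State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large, and how singular, a time-invariant state feedback must be in order to stabilize the Dirichlet heat equation quickly. The control is distributed in an arbitrary nonempty open subset of a smooth, bounded, connected domain, so the control operator need not be coercive. Three classes of feedback laws are considered. For linear laws, the least operator norm giving the decay rate $\lambda$ has order exactly $\lambda$, whereas the known constructions provide the bound $e^{C\sqrt\lambda}$. For globally Lipschitz laws, the least Lipschitz constant giving $\|y(t)\|\le e^{-\lambda t}\|y(0)\|$ for $t\ge1$ is $\lambda^{1/2+o(1)}$. Finally, consider laws whose gain $\|u(y)\|/\|y\|$ and local Lipschitz constant are both $O((1+|\log\|y\||)^\gamma)$. Global fixed-time stabilization, with a well-posed closed loop, is possible in this class if and only if $\gamma>1/2$. In particular, it can be achieved by a locally log-Lipschitz feedback, which is impossible in finite dimension. All the laws use the full state and the exact model, and no disturbance is present.

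## I. Introduction

Fast convergence of a feedback loop is paid for with high gain. For the scalar equation $\dot y=u$ the price is known exactly. The decay rate $\lambda$ requires the gain $\lambda$. Finite-time stability [2] requires a gain that blows up at the origin, and fixed-time stability [3] requires it to blow up at infinity as well. By Osgood's criterion, the gain $(1+|\log|y||)^\gamma$ is sufficient precisely when $\gamma>1$.

Fenza, Labbadi and Ouzahra [1] transfer designs of this kind to systems $\dot y=Ay+Bu$ in Hilbert space, allowing matched perturbations or nonlinear terms. One of their laws is
$$u=-\big(\nu+\|B^*y\|^{-\mu}+\|B^*y\|^{\mu}\big)B^*y,\qquad 0<\mu<1 .$$
They obtain well-posedness from maximal monotonicity, and fixed-time stability from the coercivity assumption $\|B^*y\|\ge\beta\|y\|$. Related results appear in [4]–[6]. Coercivity reduces the problem to the scalar one. For the heat equation, it means that the control acts on the whole domain.

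Without coercivity, the available gains are far larger. Coron and Nguyen [7] treated the one-dimensional boundary problem by backstepping. For interior control in any dimension, Xiang [8] reached the rate $\lambda$ with a linear feedback of norm $C\lambda e^{C\sqrt\lambda}$. He deduced semi-global finite-time stabilization by a time-periodic law bounded by $C\|y\|+2\|y\|^{1/2}$. Quantitative rapid stabilization has since been obtained by linear quadratic theory [9], modal decomposition [10] and Fredholm backstepping [11].

This leaves two questions. How much gain does coercivity really save? And is the scalar price the right one for a parabolic equation? The contributions of this paper are the following.

1. **Linear feedback.** For every open control region, the least gain for the rate $\lambda$ has order $\lambda$. Coercivity saves only a constant factor.
2. **Lipschitz feedback.** A nonlinear time-invariant law achieves the same rate with Lipschitz constant $\lambda^{1/2+\varepsilon}$. The exponent $1/2$ is optimal when the decay is required from time $1$ on.
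3. **Fixed-time stabilization.** The critical exponent is $\gamma=1/2$, rather than Osgood's $\gamma=1$. This holds for time-invariant laws, and the bound applies to the Lipschitz constant as well as to the size of the feedback.

The constructions use functions supported in the control region as the memory of a controller. Such components of the state can be given any dynamics, so they can serve as amplifiers and as clocks.

Several ingredients are borrowed. The weighted space of trajectories in Section V-A is in the spirit of Rota's shift model [16]. Accelerating decay by exchanging neighboring modes is the mechanism of the counterexamples in [15]. We also use windowed sine functions, as in [17], and Ehrenpreis-type cutoffs [18]. The lower bounds in Theorems 2 and 3 follow from the classical Dirichlet quotient inequality [14]. The lower bound in Theorem 1 is a spectral comparison of the kind studied in [19].

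Section II formulates the problem, and Section III collects preliminary results. The main results are stated in Section IV and proved in Section V. Section VI returns to the example of [1], and Section VII concludes.

*Notations.*

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of the real space $\mathcal H=L^2(\Omega)$.
- $P_Y$ is the orthogonal projection onto a closed subspace $Y$.
- $\theta(y)=-\log\|y\|$ is the *level* of $y$, with $\theta(0)=+\infty$.
- $c$ and $C$ are positive constants, independent of $\lambda$, that may change from line to line.

## II. Problem Statement

We consider the system
$$\Sigma:\qquad \dot y(t)=Ay(t)+u(y(t)),\qquad y(0)=y_0\in\mathcal H,$$
with a feedback $u:\mathcal H\to\mathcal U$. Solutions are understood in the mild sense. The following assumptions hold throughout.

**h₁:** $\Omega\subset\mathbb R^d$, $d\ge1$, is bounded, open and connected, with smooth boundary. The operator is $A=\Delta$, with $D(A)=H^2(\Omega)\cap H^1_0(\Omega)$.

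**h₂:** $\omega\subset\Omega$ is open and nonempty, and $\mathcal U=L^2(\omega)$ is embedded in $\mathcal H$ by extension by zero.

**Definition 1.** Let $\gamma\ge0$. A feedback belongs to $\mathcal G_\gamma$ if $u(0)=0$, $u$ is locally Lipschitz on $\mathcal H\setminus\{0\}$, and for some $C$,
$$\frac{\|u(y)\|}{\|y\|}+\operatorname{lip}u(y)\le C\big(1+|\log\|y\||\big)^\gamma,\qquad y\neq0. \tag{1}$$
Here $\operatorname{lip}u(y)$ is the limit of the Lipschitz constants of $u$ on balls shrinking to $y$.

**Definition 2.** $\Sigma$ is *globally fixed-time stable* if every $y_0$ generates a unique solution on $[0,\infty)$, the origin is Lyapunov stable, and there is $T<\infty$ such that every solution vanishes for $t\ge T$.

**Remark 1.** Integrating (1) along segments shows that $u\in\mathcal G_\gamma$ has the modulus of continuity $Cr(1+|\log r|)^\gamma$ on every bounded set. If $A$ were bounded or skew-adjoint, (1) would give $\dot\theta\le C(1+|\theta|)^\gamma$ along solutions. For $\gamma\le1$, no nonzero solution could then reach the origin. ▽

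## III. Review of Estimates for the Heat Equation

Let $(e_i)$ be an orthonormal basis with $Ae_i=-\mu_ie_i$ and $0<\mu_1\le\mu_2\le\cdots$. Weyl's law gives $ci^{2/d}\le\mu_i\le Ci^{2/d}$. Put $E_\lambda=\operatorname{span}\{e_i:\mu_i\le\lambda\}$.

**Proposition 1** ([12], [13]). For every nonempty open $\mathcal O\subset\Omega$ there is $C$ such that
$$\|\varphi\|\le e^{C\sqrt\lambda}\|\varphi\|_{L^2(\mathcal O)},\qquad \varphi\in E_\lambda,\quad\lambda\ge1. \tag{2}$$

**Proposition 2** ([8, Theorem 3.3 and its proof]). For $0<T<1$ there are operators $\mathcal N_T(t)\in\mathcal L(\mathcal H,\mathcal U)$, strongly measurable in $t\in(0,T)$ and of norm at most $e^{C/T}$, such that the control $\mathcal N_T(t)y_0$ steers $y_0$ to $0$ at time $T$.

The next three lemmas are standard.

**Lemma 1.** On each compact subset of $\Omega$ there is $C_1$ such that, for all multi-indices $\alpha$,
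$$|\partial^\alpha\varphi|\le C_1^{|\alpha|+1}\alpha!\,e^{\sqrt\lambda}\|\varphi\|,\qquad\varphi\in E_\lambda. \tag{3}$$

*Proof.* If $\varphi=\sum a_ie_i$, apply the interior estimates for harmonic functions to $\sum a_i\cosh(\sqrt{\mu_i}\,s)e_i(x)$ on $\Omega\times(-1,1)$. ∎

**Lemma 2** (see [14]). Let $A'\le0$ be self-adjoint. Let $y$ be a nowhere vanishing solution of $\dot y=A'y+u$ on an open interval, with $\|u\|\le k\|y\|$. Then $\theta=\theta(y)$ and $\Lambda=\|(-A')^{1/2}y\|^2/\|y\|^2$ are locally absolutely continuous, and
$$|\dot\theta-\Lambda|\le k,\qquad \dot\Lambda\le k^2/2. \tag{4}$$

*Proof.* Maximal regularity justifies the differentiation. The first bound is the energy identity. With $g=(A'+\Lambda)y/\|y\|$, one has $\dot\Lambda=-2\|g\|^2-2\langle g,u\rangle/\|y\|\le k^2/2$. ∎

**Lemma 3** (Cascades). Let $\lambda\ge1$ and $\nu\ge c\lambda$. Suppose that at most five functions $z_i$ satisfy $\dot z_i=A_i(t)z_i+g_i$, with $\|g_i\|\le C\lambda\sum_{l<i}\|z_l\|$. Suppose that the evolution operators of the $A_i$ are bounded by $e^{C\sqrt\lambda-\nu(t-s)}$. Then
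$$\sum_i\|z_i(t)\|\le e^{C'\sqrt\lambda-\nu t/2}\sum_i\|z_i(0)\|.$$

*Proof.* Apply Duhamel's formula successively, and use $(1+\lambda t)^4\le Ce^{\nu t/2}$. ∎

## IV. Main Results

### A. Rapid stabilization

**Theorem 1** (Least linear gain). There are $c,C>0$, depending only on $\Omega$ and $\omega$, with the following properties.

(i) For every $\lambda\ge1$ there is a finite-rank $K\in\mathcal L(\mathcal H,\mathcal U)$ such that
$$\|K\|\le C\lambda,\qquad \|e^{t(A+K)}\|\le e^{C\sqrt\lambda}e^{-\lambda t}\quad(t\ge0).$$

(ii) If $K\in\mathcal L(\mathcal H)$ and $\sup_{t\ge0}e^{\lambda t}\|e^{t(A+K)}\|<\infty$, then $1+\|K\|\ge c\lambda$.

**Remark 2.** The theorem reduces the gain, but the overshoot cannot be reduced when $\Omega\setminus\overline\omega\ne\emptyset$. Suppose that $\|K\|\le C\lambda$ and $\|e^{t(A+K)}\|\le Me^{-\lambda t}$. Fix a unit vector $\varphi$ supported at distance $\delta>0$ from $\omega$. Duhamel's formula at $t=\lambda^{-1/2}$ and the Gaussian bound $\|e^{sA}\varphi\|_{L^2(\omega)}\le e^{-\delta^2/4s}$ give, for large $\lambda$,
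$$\tfrac12\le\langle e^{tA}\varphi,\varphi\rangle\le M\big(e^{-\sqrt\lambda}+Ce^{-\delta^2\sqrt\lambda/4}\big).$$
Hence $M\ge e^{c\sqrt\lambda}$. ▽

**Theorem 2** (Least Lipschitz gain). Let $\gamma>1/2$. For every sufficiently large $\rho$ there is a feedback with $u(0)=0$ and global Lipschitz constant at most $\rho^\gamma$, such that all solutions of $\Sigma$ satisfy
$$\|y(t)\|\le e^{-\rho t}\|y_0\|,\qquad t\ge1. \tag{5}$$
Conversely, for large $\rho$, a feedback with $u(0)=0$ that gives (5) has Lipschitz constant at least $\sqrt\rho$.

### B. Finite- and fixed-time stabilization

**Theorem 3** (Critical regularity).

(i) If $\gamma>1/2$, there is $u\in\mathcal G_\gamma$ for which $\Sigma$ is globally fixed-time stable.

(ii) If $\gamma\le1/2$ and $u\in\mathcal G_\gamma$, no solution with $y_0\ne0$ reaches the origin in finite time, even when $\omega=\Omega$.

## V. Proofs

### A. Proof of Theorem 1

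Write $E=E_\lambda$ and $P=P_E$. The operator $T=2+A/\lambda$ on $E$ is self-adjoint, and $\|T\|\le2$.

**Step 1: A small space of actuators.** We claim that there are an integer $n\le C\sqrt\lambda$ and a subspace $W\subset\mathcal U$ with $\dim W\le C\lambda^{(d-1)/2}$ such that
$$\|\varphi\|\le e^{C\sqrt\lambda}\max_{0\le j<n}\|P_WT^j\varphi\|,\qquad\varphi\in E. \tag{6}$$

Assume $0\in\omega$. By (3), on a small fixed cube around $0$, the function $\varphi$ differs from its Taylor polynomial of degree $n-1$ by at most $C2^{-n}e^{\sqrt\lambda}\|\varphi\|$. Apply (2) on this cube. For $n=\lceil C_2\sqrt\lambda\rceil$ with $C_2$ large, the remainder is absorbed. Put $\mathsf D=\partial/\sqrt\lambda$. Since $\sum_\alpha\lambda^{|\alpha|/2}/\alpha!=e^{d\sqrt\lambda}$, we obtain
$$\|\varphi\|\le e^{C\sqrt\lambda}\max_{|\alpha|<n}|\mathsf D^\alpha\varphi(0)|.$$

Now use $\mathsf D_d^2=T-2-\sum_{i<d}\mathsf D_i^2$. It writes each such $\mathsf D^\alpha$ as a combination of operators $\mathsf D^\beta T^j$ with $j<n$, $|\beta|<n$ and $\beta_d\le1$. The absolute values of the coefficients add up to at most $(d+2)^n$.

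There are at most $2n^{d-1}$ such indices $\beta$. For each of them, (3), (2) and $\beta!\le n^{|\beta|}$ give $|\mathsf D^\beta\psi(0)|\le e^{C\sqrt\lambda}\|\psi\|_{L^2(\omega)}$ for $\psi\in E$. Thus $\mathsf D^\beta\psi(0)=\langle w_\beta,\psi\rangle$ on $E$, for some $w_\beta\in\mathcal U$ of norm at most $e^{C\sqrt\lambda}$. The span $W$ of the $w_\beta$ satisfies (6).

**Step 2: A register.** We construct a Euclidean space $X$ with $\dim X\le C\lambda^{d/2}$, an integer $m\le C\sqrt\lambda$, and linear maps
$$S:X\to X,\qquad\pi:X\to E,\qquad V:X\to W,\qquad J:E\to X,$$
all of norm at most $4$, such that
$$S^m=0,\qquad \pi S=T\pi+PV,\qquad \pi J=I. \tag{7}$$

Consider the recursion $x_{j+1}=Tx_j+Pv_j$ in $E$, with $v_j\in W$. By (6) and duality, the map $(v_j)\mapsto\sum_{j<n}T^{n-1-j}Pv_j$ has a linear right inverse of norm at most $e^{C\sqrt\lambda}$. So every $x\in E$ can be steered to $0$ in $n$ steps. The trajectory $(x_j,v_j)$ is linear in $x$ and has $\ell^2$ norm at most $2^p\|x\|$, for an integer $p\le C\sqrt\lambda$.

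Put $m=p+n$. Let $X$ be the space of all solutions $(x_j,v_j)_{j\ge0}$ of the recursion that vanish for $j\ge m$, with squared norm
$$\sum_j16^{-j}\big(\|x_j\|^2+\|v_j\|^2\big).$$
Then $\dim X\le\dim E+m\dim W\le C\lambda^{d/2}$. Let $S$ be the left shift, and let $\pi$ and $V$ return $x_0$ and $v_0$.

Let $Jx$ be the trajectory that starts from $x$, uses no control for $p$ steps, and then steers $T^px$ to $0$. We have
$$\|Jx\|^2\le\Big(\sum_{j<p}4^{-j}+16^{-p}\,4^p\,4^p\Big)\|x\|^2\le\tfrac73\|x\|^2 .$$
The other properties are immediate.

**Step 3: The feedback.** Let $Z\supset E+W$ be any subspace of dimension $O(\lambda^{d/2})$. Place $\dim X+\dim Z$ translates of one bump function, dilated to the scale $c\lambda^{-1/2}$, with disjoint supports in $\omega$. On their span, $\|Ar\|\le C\lambda\|r\|$. This span contains a subspace $R\perp Z$ with $\dim R=\dim X$.

Identify $X$ isometrically with $R$, and put $Q=P_R$. The operator $QA$ extends to $(AQ)^*$, which has norm at most $C\lambda$. Define
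$$K_\lambda=-QA+\lambda(S-2)Q+\lambda VQ+\lambda J(P-\pi Q). \tag{8}$$
Its range lies in $R+W\subset\mathcal U$, and $\|K_\lambda\|\le C\lambda$.

For $\dot y=(A+K_\lambda)y$, set $\Pi=I-P-Q$ and
$$z=(P-\pi Q)y,\qquad\xi=Qy,\qquad h=\Pi y .$$
The quantity $\|z\|+\|\xi\|+\|h\|$ is equivalent to $\|y\|$, uniformly in $\lambda$. Since $R\perp E+W$, we have $P\dot y=APy+\lambda PV\xi$. Using (7), we get
$$\dot z=(A-\lambda)z,\qquad \dot\xi=\lambda(S-2)\xi+\lambda Jz,\qquad \dot h=\Pi Ah+\Pi(A+\lambda V)\xi. \tag{9}$$
Here $\langle Ah,h\rangle\le-\lambda\|h\|^2$ because $h\perp E$. Moreover,
$$\|e^{t\lambda(S-2)}\|\le e^{-2\lambda t}\sum_{j<m}\frac{(4\lambda t)^j}{j!}\le4^me^{-\lambda t}. \tag{10}$$
Lemma 3 gives $\|e^{t(A+K_\lambda)}\|\le e^{C\sqrt\lambda-\lambda t/2}$. Taking $K=K_{2\lambda}$ proves (i).

**Step 4: The lower bound.** Complexify $\mathcal H$. The facts on trace ideals used here are in [20]. By Weyl's law, $\mathcal Z(t)=\operatorname{tr}e^{tA}$ satisfies $\mathcal Z(t)\le C\mathcal Z(2t)$ for $t\le1$. The Dyson series and Hölder's inequality for Schatten norms give
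$$\|e^{t(A+K)}-e^{tA}\|_1\le(e^{t\|K\|}-1)\mathcal Z(t).$$
Take $t=1/(4+4\|K\|)$ and $\Phi=e^{t(A+K)}$. The eigenvalues of $\Phi$ have modulus at most $e^{-\lambda t}$. By Lidskii's theorem and Weyl's inequality,
$$(2-e^{1/2})\mathcal Z(2t)\le|\operatorname{tr}\Phi^2|\le e^{-\lambda t}\|\Phi\|_1\le e^{1/4-\lambda t}\mathcal Z(t).$$
Hence $\lambda t\le C$, which is (ii). ∎

### B. Three auxiliary constructions

It suffices to prove the positive parts of Theorems 2 and 3 for $1/2<\gamma<1$. From now on $\lambda$ is large, and constants may depend on $\gamma$. Put
$$N=\lfloor\lambda^{1/(2\gamma)}\rfloor,\qquad\sigma=N/\lambda,\qquad\tau=\sigma\log N .$$
Both $\tau$ and $\sqrt\lambda/N$ are bounded by negative powers of $\lambda$. Fix an integer $n$, independent of $\lambda$, so large that for some $\varepsilon>0$,
$$q=\lfloor(N/4)^{1/(n+1)}\rfloor\quad\text{satisfies}\quad q^2\tau\le\lambda^{-\varepsilon}. \tag{11}$$
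Fix disjoint balls $\omega',\omega_0,\dots,\omega_n$ with closures in $\omega$. We build $K_\lambda$ with $\omega_0$ in place of $\omega$.

For a finite-dimensional $Y\subset C_c^\infty(\omega)$, let $A_Y$ be the compression of $A$ to $Y^\perp$. It is self-adjoint with compact resolvent. By the min-max principle, the $i$-th eigenvalue of $-A_Y$ is at least $\mu_i$.

If $D$ is a symmetric operator on $Y$, we call $(Y,D)$ *admissible* when $\|(A+D)P_Y\|\le C\lambda$. In that case
$$\Theta=-(A+D)P_Y-P_YA(I-P_Y) \tag{12}$$
has norm at most $C\lambda$ and range in $Y+AY\subset\mathcal U$, and $A+\Theta=A_Y\oplus(-D)$. Thus the feedback $\Theta$ splits off a fully actuated subsystem. Spaces supported in disjoint balls can be split off independently of one another.

**Lemma 4.** For $1\le i\le n$ there is a space $Y_i\subset C_c^\infty(\omega_i)\cap E_\lambda^\perp$ of dimension $N$ such that $(Y_i,D)$ is admissible, where $D=\operatorname{diag}(\lambda p)_{1\le p\le N}$ in some orthonormal basis.

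*Proof.* Fix a nonzero $\zeta_0\ge0$ in $C_c^\infty(\omega_i)$, and write $P=P_{E_\lambda}$. By (2), the map $\mathcal R=\zeta_0(P\zeta_0P)^{-1}$ on $E_\lambda$ satisfies $P\mathcal R=I$ and $\|\mathcal R\|+\|A\mathcal R\|\le e^{C\sqrt\lambda}$.

Let $m=\lceil C_3\sqrt\lambda\rceil$. Convolve $\zeta_0$ in the variable $x_1$, $m$ times, with the uniform probability density on $[0,\delta/m]$, where $\delta$ is small and fixed. The result $\zeta$ is supported in $\omega_i$ and is bounded in every $C^r$, uniformly in $\lambda$. It also satisfies $\|\zeta\|\ge c$ and $|\partial_1^j\zeta|\le C(2m/\delta)^j$ for $j\le m$.

Put $f_p=\zeta\sin(\xi_px_1)$, where $\xi_p^2=\lambda(p+p_0)$. By (3) and $m$ integrations by parts,
$$\|Pf_p\|\le Ce^{\sqrt\lambda}(Cm/\xi_p)^m .$$
Choose first $C_3$ and then $p_0$ large. Then $f_p-\mathcal RPf_p$ lies in $E_\lambda^\perp$ and differs from $f_p$ by $O(e^{-\sqrt\lambda})$ in $D(A)$.

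The $\xi_p$ are separated by at least $c\sqrt{\lambda/N}$, which exceeds a positive power of $\lambda$. Hence the Gram matrices of $(f_p)$ and of $((A+\xi_p^2)f_p)$ have off-diagonal entries $O(\lambda^{-\infty})$. Their diagonal entries are respectively of order $1$ and $O(\lambda N)$. Orthonormalizing the corrected vectors therefore changes each normalized $f_p$ by $O(\lambda^{-\infty})$ in $D(A)$. Since $\lambda N\le\lambda^2$ and $\xi_p^2-\lambda p=\lambda p_0$, the pair is admissible. ∎

The next lemma exchanges neighboring modes, so that every coordinate spends time at a high frequency. The exchanges are driven by time in (a), and by the norm of the state in (b).

**Lemma 5.** Let $D=\operatorname{diag}(d_1,\dots,d_N)$, with $d_1\ge0$ and $0\le d_{p+1}-d_p\le C\lambda$.

(a) There is a smooth matrix function $Z(t)$ supported in $(0,2\sigma)$, with $\|Z\|\le C\lambda$ and $\|\dot Z\|\le C\lambda^2$, such that $\dot\eta=(-D+Z(t))\eta$ implies
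$$\|\eta(2\sigma)\|\le\exp\Big(-\sum_pd_p/\lambda\Big)\|\eta(0)\|.$$

(b) Let $d_p=\nu+\lambda(p-1)$, with $c\lambda\le\nu\le\lambda$. There are $\tau_*\in[\tau,C\tau]$ and a $C\lambda$-Lipschitz map $G$, with $G(0)=0$ and $\langle G(\eta),\eta\rangle\le0$, such that $\dot\eta=-D\eta+G(\eta)$ implies
$$\|\eta(t)\|\le e^{-N^2}\|\eta(0)\|,\qquad t\ge\tau_*.$$

*Proof.* Take $\psi_1\in C_c^\infty(0,1)$ with values in $[0,1]$ and equal to $1$ on $[1/3,2/3]$. Take $\psi_2\in C_c^\infty(1/3,2/3)$ with integral $\pi/2$.

We call $\phi\in[j,j+1]$, $j\in\mathbb Z$, the $j$-th round. In it, pair the indices $(p,p+1)$ with $p\equiv j\pmod2$. Let $\widetilde D(\phi)$ be $D$ with $\psi_1(\phi-j)(d_{p+1}-d_p)$ added to the first entry of each pair. Let $\Xi(\phi)$ be $\psi_2(\phi-j)$ times the generator of rotations in each pair. For any absolutely continuous $\phi(t)$, consider
$$\dot\eta=-\widetilde D(\phi)\eta+\dot\phi\,\Xi(\phi)\eta. \tag{13}$$

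Let $O'=\Xi O$ and $O(0)=I$. The two entries of a pair are equal while it rotates. So the coordinates of $a=O(\phi)^T\eta$ satisfy uncoupled equations $\dot a_l=-\nu_l(\phi)a_l$.

Each round exchanges the two members of every pair. At successive integers, a given coordinate therefore occupies the positions $1,\dots,N,N,\dots,1$ periodically. During round $j$ we have $\nu_l\ge d_{p_l(j)}$, where $p_l(j)$ is the smaller of its initial and final positions. Thus $p_l$ has period $2N$ and runs through
$$1,2,\dots,N-1,N,N-1,\dots,2,1,1 .$$
Part (a) follows by taking $\phi=\lambda t$.

For (b), take $\phi=\theta(\eta)/N$, and replace $\dot\phi$ in (13) by
$$\frac{\langle\widetilde D(\phi)\eta,\eta\rangle}{N\|\eta\|^2}.$$
This defines $G$. Since $\Xi$ is skew, the quotient does equal $\dot\phi$ along solutions. It lies in $[\nu/N,\lambda]$ and has gradient at most $C\lambda/\|\eta\|$, so $G$ is $C\lambda$-Lipschitz.

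For $m\le N$, let $T(m)$ be the supremum of the durations of $m$ consecutive rounds, with $T(0)=0$. At the end of $m\ge1$ rounds, some coordinate satisfies $|a_l|\ge\|\eta\|/\sqrt N$. For this coordinate,
$$\int\nu_l\,dt\le mN+\tfrac12\log N\le2mN.$$
Since $d_p\ge\nu p$, the rounds with $p_l>m/8$ last at most $16N/\nu$ in total. The other rounds are consecutive, and there are at most $m/2$ of them. Hence $T(m)\le C\sigma+T(\lfloor m/2\rfloor)$, and so $T(N)\le C\tau$.

An initial incomplete round lasts at most $N/\nu$, and $N$ full rounds raise the level by $N^2$. ∎

**Lemma 6.** Let $Y$ be the sum of some of the $Y_i$, possibly none. There are $t_*\le C\sigma$ and a map $\mathcal K:\mathbb R\to\mathcal L(Y^\perp,\mathcal U\cap Y^\perp)$ that vanishes outside $[0,t_*]$, is bounded by $C\lambda$ and is $C\lambda^2$-Lipschitz, such that
$$\dot y=(A_Y+\mathcal K(t))y\quad\Longrightarrow\quad\|y(t_*)\|\le e^{-2N^2}\|y(0)\|.$$

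*Proof.* **Step 1: An erasable memory.** Let $\ell=\lceil\sqrt{\lambda/N}\rceil$ and $M=N\ell$. Then $M\ell\le C\lambda$ and $M^2\ge N\lambda$.

Center the coordinates in $\omega'$. For a large fixed $a$, take $b\in C_c^\infty(-2\pi/a,2\pi/a)$ with $\sum_jb^2(\cdot+2\pi j/a)=a/\pi$. The functions
$$\prod_{i=1}^db(x_i)\sin(ak_ix_i),\qquad k\in\{1,\dots,M\}^d,$$
are orthonormal and supported in $\omega'$. Let $Y'$ be their span, and let $D'=\operatorname{diag}(a^2|k|^2)$. Leibniz's rule and Parseval's identity give $\|(A+D')P_{Y'}\|\le CM\le C\lambda$.

After applying (12), the system on $Y^\perp$ becomes
$$\dot x=A'x+v,\qquad\dot r=-D'r+v',\qquad A'=A_{Y+Y'},$$
with independent controls $v\in\mathcal U\cap(Y+Y')^\perp$ and $v'\in Y'$.

Split the basis of $Y'$ into chains of length $N$, by fixing $k_2,\dots,k_d$ and $k_1\bmod\ell$. Along a chain, consecutive eigenvalues differ by at most $CM\ell\le C\lambda$, and their sum is at least $c\ell^2N^3\ge c\lambda N^2$. Lemma 5(a) therefore gives an *erasure*: in time $2\sigma$, with $v=0$, the norm of $r$ is multiplied by at most $e^{-cN^2}$.

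**Step 2: A null control for $x$.** Put $Q=P_{Y+Y'}$. Let $\psi$ be a fixed smooth probability density rescaled to $[\sigma/4,\sigma/2]$. Extend $\mathcal N_{\sigma/2}$ by zero. For $x_0\perp Y+Y'$, set
$$u(t)=\int\psi(s)\,\mathcal N_{\sigma/2}(t-s)e^{sA}x_0\,ds .$$
This is an average of null controls, so the corresponding solution $\hat y$ of the heat equation goes from $x_0$ to $0$ in time $\sigma$. After the substitution $s\mapsto t-s$, the time derivative falls on $\psi(s)e^{sA}$. Hence $u$, $\dot u$ and $\hat y$ are bounded by $e^{C/\sigma}\|x_0\|$.

The function $(I-Q)\hat y$ solves the $x$-equation with the control
$$\mathcal N(t)x_0=(I-Q)\big(AQ\hat y(t)+u(t)\big).$$
We have $\mathcal N(0)=\mathcal N(\sigma)=0$. Since $\|AQ\|\le C\lambda^2$ and $1/\sigma=o(N)$, both $\mathcal N$ and its Lipschitz constant are at most $e^N$.

**Step 3: Removing a batch of modes.** Let $(\mu_i',\varphi_i)$ be the eigenpairs of $-A'$, and let $\delta_i\le Ci^{2/d}$ be the eigenvalues of $D'$, both in increasing order. Write $x_i$ and $r_i$ for the corresponding coordinates.

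Fix an integer $m$, independent of $\lambda$, so large that $i'=\lceil i/m\rceil$ satisfies
$$\delta_{i'}\le\lambda+\mu_i'/4,\qquad i\le M^d .$$
A *batch* $\mathcal B$ is a residue class modulo $m$ in $\{1,\dots,M^d\}$. The map $i\mapsto i'$ is injective on each batch.

For a time $\sigma$, apply $v'_{i'}=\lambda\chi(t)(x_i+12r_{i'})$ for $i\in\mathcal B$, with all other controls zero. Here $\chi\in C_c^\infty(0,\sigma)$ is a rescaled cutoff with values in $[0,1]$, equal to $1$ on $[\sigma/4,3\sigma/4]$. If $r(0)=0$, then $r_{i'}(\sigma)=\kappa_ix_i(\sigma)$, where
$$\kappa_i=\int_0^\sigma\lambda\chi(s)\exp\int_s^\sigma(\mu_i'-\delta_{i'}+12\lambda\chi)\;ds\ \ge\ e^{(\mu_i'/2-\delta_{i'}+3\lambda)\sigma}\ \ge\ e^{\delta_{i'}\sigma+N}.$$
For the first inequality, we kept only $s\in[\sigma/4,\sigma/4+1/\lambda]$.

For a further time $\sigma$, with $t$ restarted at $0$, apply $v'=0$ and
$$v=\mathcal N(t)\sum_{i\in\mathcal B}\kappa_i^{-1}e^{\delta_{i'}t}\,r_{i'}\,\varphi_i .$$
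This feedback has norm at most $1$ and is $C\lambda^2$-Lipschitz in $t$. If $r$ was zero before these two phases, it is exactly the null control of the $\mathcal B$-component of $x$. That component is then removed, and the rest of $x$ ends at its freely evolved value.

**Step 4: Concatenation.** Treat the $m$ batches in turn, with an erasure before each batch and after the last one. If the erasures set $r$ exactly to zero, only the free evolution of the modes $i>M^d$ would remain. Its norm is at most $e^{-cM^2\sigma}\le e^{-cN^2}$.

Each actual erasure differs from the exact one by at most $e^{-cN^2}$, and each phase has an evolution operator of norm at most $e^{CN}$. The whole product therefore has norm at most $e^{-c'N^2}$.

Repeat this sequence a bounded number of times. Finally, switch the decoupling feedback on and off linearly in time $1/\lambda$, which costs a constant factor. ∎

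### C. Replacing time by the state

Put $L_i=Nq^i$, so that $cN^2\le L_{n+1}\le N^2/4$. Let $\mathcal H_i=(Y_{i+1}+\dots+Y_n)^\perp$, and let $A_i$ be the compression of $A$ to $\mathcal H_i$. Thus $\mathcal H_n=\mathcal H$ and $A_n=A$.

**Proposition 3.** Let $\mathcal I$ be either $\mathbb R$ or an interval $[\alpha,\beta]$ of length $L_{n+1}$. For $0\le i\le n$ there is a $C\lambda$-Lipschitz map $F_i:\mathcal H_i\to\mathcal U\cap\mathcal H_i$, with $F_i(0)=0$, that has the following properties. The constants do not depend on $\mathcal I$.

(a) Every solution of $\dot y=A_iy+F_i(y)$ satisfies $\|y(t)\|\le e^{CN-c\lambda t}\|y(0)\|$.

(b) If $\theta(y(0))\in\mathcal I$, then $\theta(y)$ reaches $\min\{\theta(y(0))+L_{i+1},\sup\mathcal I\}$ within time $Cq\tau$.

(c) If $\mathcal I=[\alpha,\beta]$, then $F_i-(K_\lambda+\Theta_1+\dots+\Theta_i)$ is bounded by $C\lambda e^{-\alpha}$ and vanishes where $\theta\ge\beta$. Here $\Theta_l$ is the operator (12) of an admissible pair $(Y_l,D_l)$ with $D_l\ge c\lambda$.

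The idea is that a slowly decaying solution leaves time for its $Y_i$-component to be emptied by Lemma 5(b). One coordinate of $Y_i$ is then charged and becomes an exact clock, which runs Lemma 6. This removes the cause of the slow decay.

*Proof.* For $i=0$, take $F_0=K_\lambda$. The $Y_l$ are orthogonal to $E+R+W$, so (9) holds with $A_0$ in place of $A$. This gives (a), hence (b), and (c) is trivial. Note also that $K_\lambda$ vanishes on every $Y_l$.

Let $i\ge1$, and suppose that $F=F_{i-1}$ has been constructed.

**Step 1: Definition of $F_i$.** Let $\mathcal K$ and $t_*$ be given by Lemma 6 on $\mathcal H_{i-1}$. Choose $\nu=c\lambda\le\lambda$ and $w=CN\ge\max\{N,\nu t_*\}$ so that solutions of $\dot x=A_{i-1}x+F(x)$ satisfy
$$\|x(t)\|\le e^{w-2\nu t}\|x(0)\|. \tag{14}$$
Let $C_4\lambda$ bound both $\|\mathcal K(t)\|$ and the Lipschitz constant of $F$. Put $a=16+2C_4\lambda/\nu$, which is independent of $\lambda$.

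Write $y=x+\eta$, with $x\in\mathcal H_{i-1}$ and $\eta\in Y_i$. Let $g$ be the first basis vector of $Y_i$, and put $s=\langle\eta,g\rangle$. Take $D_i$, $G$ and $\tau_*$ from Lemma 5(b). The pair $(Y_i,D_i)$ is admissible.

Divide $\mathcal I$ into *cycles* $[\alpha_m,\alpha_{m+1}]$ of length $L=L_i$, and note that $L/w\to\infty$ as $\lambda\to\infty$. Put $\vartheta_m=(\theta-\alpha_m)/w$. Let $\chi_1,\dots,\chi_4$ be the continuous piecewise linear cutoffs specified below.

| Cutoff | Equal to $1$ on | Equal to $0$ outside |
|---|---|---|
| $\chi_1$ | $[4,5]$ | $(3,6)$ |
| $\chi_2$ | $[a,a+1]$ | $(a-1,a+2)$ |
| $\chi_3$ | $[a+5,\infty]$ | $(a+4,\infty]$ |
| $\chi_4$ | $[a+3,L/w-1]$ | $(a+2,L/w)$ |

Using $\Theta_i$, define $F_i$ so that the closed loop is
$$\dot x=A_{i-1}x+F(x)+\sum_m\chi_2(\vartheta_m(s))\,\chi_3(\vartheta_m(x))\Big[\mathcal K\Big(\frac w\nu\big(\vartheta_m(s)-a\big)\Big)x-F(x)\Big], \tag{15}$$
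$$\dot\eta=-D_i\eta+\sum_m\Big[\lambda\chi_1(\vartheta_m(y))\,\|x\|\,g+\chi_4(\vartheta_m(y))\,G(\eta)\Big]. \tag{16}$$

At most one term of each sum is nonzero. Where the sum in (15) is nonzero,
$$\|x\|\le e^{-2w}|s|. \tag{17}$$
Its derivative in $s$ is therefore at most $C(\lambda+\lambda^2/\nu)\|x\|/|s|\le C\lambda$, and it is continuous at $s=0$. The other cutoffs have gradients $O(1/\|x\|)$ or $O(1/\|y\|)$, and they multiply terms of size $O(\lambda\|x\|)$ or $O(\lambda\|y\|)$ respectively. Thus $F_i$ is $C\lambda$-Lipschitz.

The terms of cycle $m$ are bounded by $C\lambda e^{-\alpha_m}$ and vanish when $\theta(y)\ge\alpha_{m+1}$. Together with (c) for $F$, this gives (c).

**Step 2: Proof of (a).** On any interval $[0,t]$, let $\bar x$ and $\bar\eta$ be the suprema of $e^{\nu t'/2}\|x(t')\|$ and $e^{\nu t'/2}\|\eta(t')\|$. Apply (14) from the last time at which (17) holds, or from $0$ if there is none. Use also $\frac d{dt}\|\eta\|\le-\nu\|\eta\|+\lambda\|x\|$. We obtain
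$$\bar x\le e^w\|x(0)\|+e^{-w}\bar\eta,\qquad\bar\eta\le\|\eta(0)\|+2\lambda\bar x/\nu .$$
For large $\lambda$, it follows that
$$\|y(t)\|\le e^{2w-\nu t/2}\|y(0)\|. \tag{18}$$
In particular, $\vartheta_m(y)$ never falls more than $2$ below an earlier value, and it gains any fixed amount within time $C\sigma$.

**Step 3: Duration of a cycle.** Let $t_m$ be the first time at which $\vartheta_m(y)\ge a+5$, and $t_m'$ the first time at which $\vartheta_{m+1}(y)\ge-1$. By (18), $t_{m+1}-t_m'\le C\sigma$.

On $[t_m,t_m')$, equation (16) is exactly the equation of Lemma 5(b). Call cycle $m$ *slow* if $t_m'-t_m>\tau_*$. For a slow cycle,
$$\vartheta_{m+1}(\eta)\ge(N^2-L)/w\ge2a\qquad\text{on }[t_m+\tau_*,t_m']. \tag{19}$$

After $t_m$, the sum in (15) vanishes unless $\vartheta_{m+1}(x)>a+4$. By (a) and (b) for $F$, the quantity $\vartheta_{m+1}(x)$ is at least $a+4$ at some time within $Cq\tau$ of $t_m$. By (14), it stays at least $a+3$ afterwards. Together with (19), this shows that in every case
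$$t_m'-t_m\le Cq\tau. \tag{20}$$

**Step 4: A slow cycle charges the clock.** Suppose that cycle $m$ is slow and is not the last cycle of $\mathcal I$. Write $\vartheta=\vartheta_{m+1}$.

Until $\vartheta(y)$ first equals $3$, the norm of $\eta$ does not increase after $t_m$, so $\vartheta(\eta)\ge2a$ at that moment. From then on $\vartheta(y)\ge1$. So, as long as $\vartheta(y)\le a+2$, the term $G$ is absent from (16), and
$$\dot s\ge-\nu s,\qquad\vartheta(\eta-sg)\ge2a. \tag{21}$$

Let $t^{(1)}$ be the first time at which $\vartheta(y)=5$. For $t\in[t_m',t^{(1)}]$, the level gains at most $2L$ on $[t-\tau_*,t]$. Lemma 2 gives
$$\Lambda(t)\le2L/\tau_*+C\lambda+C\lambda^2\tau_*\le C\lambda^2 .$$
Hence $\dot\theta\le C\lambda^2$ on $[t_m',t^{(1)}]$. It follows that $\vartheta(y)\in[4,5]$ on $[t^{(1)}-\lambda^{-3},t^{(1)}]$, and there $\dot s=-\nu s+\lambda\|x\|$.

Put $r=\|y(t^{(1)})\|$. Suppose that $s\le\lambda^{-3}r$ on this whole interval. By (21), we would have $\|\eta\|\le2\lambda^{-3}r$ and $\dot s\ge\lambda r/2$ there. Then $s$ would increase by at least $\lambda^{-2}r/2$, a contradiction. So at some time $t^{(2)}$ in the interval,
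$$s>0,\qquad\vart(s)\le6,\qquad\vartheta(x)\ge4 ,$$
where $\vartheta(s)$ is the relative level of the clock.

**Step 5: The clock runs Lemma 6.** Let $t^{(3)}$ and $t^{(4)}$ be the first times after $t^{(2)}$ at which $\vartheta(s)=a-1$ and $\vartheta(s)=a+1$. They are finite by (18). Since $\vartheta(y)\le\vartheta(s)$, (21) holds until $t^{(4)}$. In particular, $t^{(3)}-t^{(2)}\ge(a-7)w/\nu$.

The sum in (15) vanishes on $[t^{(2)},t^{(3)}]$, so (14) gives
$$\vartheta(x(t^{(3)}))\ge3+2(a-7)=2a-11 .$$
Thus $\vartheta(y(t^{(3)}))\ge a-2$, and by (18), $\vartheta(y)\ge a-4\ge6$ afterwards. Consequently $\dot s=-\nu s$ exactly on $[t^{(3)},t^{(4)}]$, and this interval has length $2w/\nu$.

The feedback in (15) is a convex combination of $F(x)$ and some $\mathcal K(t)x$. Therefore, at all times,
$$\tfrac d{dt}\|x\|\le C_4\lambda\|x\|. \tag{22}$$
On $[t^{(3)},t^{(4)}]$, this yields $\vartheta(x)\ge2a-11-2C_4\lambda/\nu=a+5$.

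On the second half of the interval, both cutoffs in (15) thus equal $1$. The argument of $\mathcal K$ runs at unit speed through $[0,w/\nu]\supset[0,t_*]$. Lemma 6 gives
$$\theta(x(t^{(4)}))\ge\alpha_{m+1}+2N^2. \tag{23}$$
Also $t^{(4)}\le t_{m+1}$.

**Step 6: Proof of (b).** At most $q+1$ consecutive cycles have to be completed. By (18), (20) and (11), this takes time at most $Cq^2\tau\le1$.

Let $m$ be the first slow cycle among them, if there is one, and let $m'>m$ be another of these cycles. Since $C_4\lambda\le N^2$, (22) and (23) give, on $[t_{m'},t'_{m'}]$,
$$\theta(x)\ge\alpha_{m+1}+N^2\ge\alpha_{m'+1}+w .$$
If $m'$ were slow, this and (19) would give $\vartheta_{m'+1}(y)\ge0$ at the time $t_{m'}+\tau_*<t'_{m'}$. That contradicts the definition of $t'_{m'}$.

So at most one cycle is slow, and the total time is at most $Cq\tau+(q+2)(\tau_*+C\sigma)\le Cq\tau$. ∎

### D. Proof of Theorem 2

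Take $u=F_n$ with $\mathcal I=\mathbb R$. By (b) and (11), the level gains $cN^2$ within time $1$, from any nonzero state. Iterating and using (a), we get
$$\theta(y(t))\ge\theta(y_0)+cN^2\lfloor t\rfloor-CN\ge\theta(y_0)+c'\lambda^{1/\gamma}t,\qquad t\ge1 .$$
With $\rho=c'\lambda^{1/\gamma}$, this is (5) with Lipschitz constant $C\rho^\gamma$. Starting from a slightly smaller $\gamma$ removes the factor $C$.

Conversely, let $u$ be $k$-Lipschitz and take $y_0=e_1$. By (4), the solution never vanishes, and $\theta(y(1))\le\mu_1+k+k^2/4$. Hence (5) forces $k\ge\sqrt\rho$ for large $\rho$. ∎

### E. Proof of Theorem 3

Let $\lambda_j=2^j$ for $j\ge j_0$, with $j_0$ large. The subscript $j$ now refers to the objects of Section V-A for $\lambda=\lambda_j$, built in $\omega_0$. Choose the registers successively so that
$$R_j\perp E_{j+1}+R_{j-1}+W_{j-1}+W_j+W_{j+1},$$
omitting the terms with index below $j_0$.

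Call a segment $[M,M']$ of linear feedbacks *stable* if their norms are $O(\lambda_j)$ and, for every continuous $s(t)\in[0,1]$,
$$\dot y=\big(A+(1-s)M+sM'\big)y\quad\Longrightarrow\quad\|y(t)\|\le e^{C\sqrt{\lambda_j}-c\lambda_jt}\|y(0)\|.$$

**Step 1: Seven stable segments join $K_j$ to $K_{j+1}$.** Let $\|AQ_j\|\le C_5\lambda_j$ for all $j$, and put $\kappa=2+C_5^2$. For $\{a,b\}=\{j,j+1\}$, define
$$\Gamma_b^0=-Q_bA-\kappa\lambda_bQ_b,\qquad\Gamma_b=-Q_bA+\lambda_b(S_b-2)Q_b,$$
$$Z=P_{j+1}-\pi_jQ_j-\pi_{j+1}Q_{j+1},\qquad M_a=\sum_{l=j}^{j+1}(\Gamma_l+\lambda_lV_lQ_l)+\lambda_aJ_aP_aZ .$$
For each $a$ we use the three segments
$$K_a\ \to\ K_a+\Gamma_b^0\ \to\ K_a+\Gamma_b\ \to\ M_a,$$
and we join $M_j$ to $M_{j+1}$. In each case we exhibit a cascade as in Lemma 3.

*First segment.* The equations (9) for $z_a$ and $\xi_a$ are unchanged. The remaining component $h\perp E_a$ satisfies
$$\langle(A+s\Gamma_b^0)h,h\rangle\le-\lambda_a\|h\|^2+s\lambda_b\big(C_5\|h\|\|Q_bh\|-\kappa\|Q_bh\|^2\big)\le-\tfrac{\lambda_a}2\|h\|^2 .$$

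*Second segment.* The component $\xi_b=Q_by$ solves
$$\dot\xi_b=\lambda_b\big(sS_b-2s-\kappa(1-s)\big)\xi_b .$$
These matrices commute, so the bound (10) persists. The order of the cascade is $\xi_b,z_a,\xi_a,h$, where $h$ is the component orthogonal to $E_a+R_a+R_b$.

*Third segment.* The added operator is $s(\lambda_bV_b-\lambda_aJ_aP_a\pi_b)Q_b$. It depends only on $\xi_b$ and has range orthogonal to $R_b$. The same order works.

*Middle segment.* For $(1-s)M_j+sM_{j+1}$, put $z=Zy$. By (7),
$$\dot\xi_j=\lambda_j(S_j-2)\xi_j+(1-s)\lambda_jJ_jP_jz,$$
$$\dot\xi_{j+1}=\lambda_{j+1}(S_{j+1}-2)\xi_{j+1}+s\lambda_{j+1}J_{j+1}z,$$
$$\dot z=Az-(1-s)\lambda_jP_jz-s\lambda_{j+1}z+\lambda_j(P_{j+1}-P_j)V_j\xi_j .$$
The order is $P_jz,\ \xi_j,\ (I-P_j)z,\ \xi_{j+1},\ h$, where $h$ is the component orthogonal to $E_{j+1}+R_j+R_{j+1}$.

Next, put $\widehat K_j=K_j+\Theta_1+\dots+\Theta_n$, as in Proposition 3(c) with $\lambda=\lambda_j$. The segment $[K_j,\widehat K_j]$ is also stable. Indeed, the $\Theta_l$ are symmetric and have ranges orthogonal to $E_j+R_j$, so only the equation for $h$ changes. Moreover $\langle(A+\sum_l\Theta_l)h,h\rangle\le-c\lambda_j\|h\|^2$ for $h\perp E_j$.

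**Step 2: Cells.** Let $w=C_6N$, with $N$ taken at $\lambda=\lambda_j$. Choose $C_6$ so that the stable segments and the maps $F_n$ all give the bound $e^{w-c\lambda_jt}$.

A *cell* of index $j$ is an interval of levels together with a $C\lambda_j$-Lipschitz feedback, of one of two types.

- A *transition cell* has length $14w+1$. Its feedback is $((1-\chi)M+\chi M')y$, where $[M,M']$ is a stable segment and $\chi=\chi(\theta(y))$ increases linearly from $0$ to $1$ on the middle unit interval.
- A *long cell* is an interval $[\alpha-12w,\beta+7w]$ with $\beta-\alpha=L_{n+1}$. Its feedback is $\widehat K_jy+\chi(\theta(y))(F_n(y)-\widehat K_jy)$. Here $F_n$ corresponds to $\mathcal I=[\alpha,\beta]$, and $\chi$ increases linearly from $0$ to $1$ on $[\alpha-5w,\alpha-4w]$.

In both cases the feedback is a fixed linear operator within distance $7w$ of each endpoint and beyond it. We claim that its solutions satisfy
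$$\|y(t)\|\le e^{3w-c\lambda_jt}\|y(0)\|. \tag{24}$$

This is clear for a transition cell. For a long cell, Proposition 3(c) and Duhamel's formula give
$$\|y(t)\|\le e^{w-c\lambda_jt}\|y(0)\|+Ce^{w-\alpha}.$$
While $\theta(y)\le\alpha-2w$, the last term is at most $\|y(t)\|/2$. Once $\theta(y)\ge\alpha-2w$, the solution for $F_n$ keeps $\theta\ge\alpha-3w$, so it coincides with $y$. This proves (24).

By (24) and Proposition 3(b), a solution starting anywhere in a cell reaches its right endpoint within time $Cq\tau\le C\lambda_j^{-\varepsilon}$.

**Step 3: Proof of (i).** Cover the levels $[0,\infty)$ by consecutive cells. For $j=j_0,j_0+1,\dots$, use in turn

- a transition from $K_j$ to $\widehat K_j$,
- a long cell,
- a transition back to $K_j$,
- the seven transitions to $K_{j+1}$.

Cover $(-\infty,0]$ by the reflected intervals. On these, reverse the direction of each transition, and construct each long cell as in Step 2. Let $u(y)$ be the feedback of the cell containing $\theta(y)$, and set $u(0)=0$. Adjacent definitions agree near their common endpoint.

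A long cell of index $j$ has length at least $c\lambda_j^{1/\gamma}$. Therefore $\lambda_j\le C(1+|\theta|)^\gamma$ on every cell of index $j$, and $u\in\mathcal G_\gamma$.

The values of $w$ in adjacent cells differ by a factor at most $2$. So $u$ agrees with the feedback of a cell up to distance $3w$ to the left of that cell. By (24), a solution of $\Sigma$ starting in a cell follows the feedback of that cell until it reaches the right endpoint. It then crosses the subsequent cells in turn, and its level never falls to the left of the cell preceding the last one reached.

Hence the origin is Lyapunov stable, and every nonzero solution tends to $0$ at a time not exceeding
$$T=C\sum_{j\ge j_0}\lambda_j^{-\varepsilon}<\infty .$$
Until that time the solution is unique, because $u$ is locally Lipschitz away from $0$. Since $u$ is continuous and $u(0)=0$, its extension by zero is a solution.

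A solution leaving the origin would take arbitrarily small nonzero values. By the stability just proved, it would then remain arbitrarily small, which is impossible. Uniqueness therefore holds for all times.

**Step 4: Proof of (ii).** Suppose that a solution first vanishes at a time $T<\infty$. Choose $t_0\in(0,T)$ with $\theta(y)\ge1$ on $[t_0,T)$. For large $j$, let $t_j$ be the first time after $t_0$ at which $\theta(y)=2^j$.

On $[t_0,t_j]$ we have $\|u\|\le C2^{j/2}\|y\|$. By (4), $\Lambda\le\Lambda(t_0)+CT2^j$ there, and so $\dot\theta\le C'2^j$, with $C'$ independent of $j$. Thus $t_j-t_{j-1}\ge1/(2C')$ for all large $j$. This contradicts $t_j<T$. ∎

## VI. Application: Heat Equation with a Degenerate Actuator

The nonlinear example of [1] has the form
$$y_t=y_{xx}+f(y)y+\sqrt{a(x)}\,v\quad\text{on }(0,1),$$
with Dirichlet conditions. It is assumed there that $a\ge c>0$, and the simulations use $a(x)=x^2+0.01$.

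Suppose only that $0\le a\in L^\infty(0,1)$ and that $a\ge c>0$ on some open interval $\omega$. This includes $a(x)=x^2$ and the indicator function of any subinterval. Setting $v=u/\sqrt a$ on $\omega$ and $v=0$ elsewhere changes the gains by a constant factor.

**Case 1: $f=0$.** By Theorem 3, for every $\gamma>1/2$ there is a time-invariant law satisfying (1) that makes the system globally fixed-time stable. The power gain $\|y\|^{-\mu}+\|y\|^\mu$ of [1] is thus replaced by $(1+|\log\|y\||)^\gamma$. No law with $\gamma\le1/2$ gives finite-time convergence, even for $a=1$.

**Case 2: $f:\mathcal H\to\mathbb R$ is Lipschitz on bounded sets, and $f\le\kappa$ with $\kappa\ge0$.** Under a linear feedback $K$, the solution is
$$y(t)=\exp\Big(\int_0^tf(y(s))\,ds\Big)\,e^{t(A+K)}y_0 .$$
Theorem 1 gives any global decay rate $\lambda\ge1$ with gain $C(\lambda+\kappa)$. Only the bound $\kappa$ has to be known.

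## VII. Conclusions and Future Work

For the heat equation controlled in any open set, the least gain for the decay rate $\lambda$ has order $\lambda$ among linear laws. Among Lipschitz laws it is $\lambda^{1/2+o(1)}$, when the decay is required from time $1$ on. Fixed-time stabilization in the class $\mathcal G_\gamma$ is possible exactly for $\gamma>1/2$. None of these exponents depends on the control region.

The constructions rely on exact cancellations, and no robustness to disturbances or model errors is claimed beyond Case 2. They also need functions supported in the control region, so they do not cover boundary control. It remains to determine the least gains in those settings, and the dependence of the constants in Theorem 1 on $\omega$.
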